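# Time-Consistent Minimum-Variance Portfolios with Only Risky Assets: A Critical Horizon and a Singular Risk-Free Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the standard models of stochastic investment opportunities with a risk-free asset, time-consistent mean-variance strategies exist at every horizon. We show that this can depend on the asset being exactly risk-free. Consider a diffusion factor market whose myopic minimum-variance portfolio has bounded drift and variance and is uncorrelated with the factors. Let $T_*$ be the horizon at which the pre-commitment problem degenerates. For $T<T_*$, the extended HJB system of the time-consistent minimum-variance problem has a bounded classical solution, which yields an equilibrium under constant correlation and a non-explosion condition. Suppose that every fully invested portfolio is uniformly risky, that the factors cannot be fully hedged, and that high Sharpe ratios persist. Then for $T>T_*$ there is no regular equilibrium affine in wealth, whatever the risk tolerance. In the Kim–Omberg and Heston models with an independent inflation shock, $T_*$ is explicit and does not depend on the size of the shock. Below $T_*$, the minimum-variance equilibrium approaches the bank deposit as the shock vanishes. Above $T_*$, for every positive shock, the equilibria of markets stopped outside growing intervals lose all wealth in the limit.

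*JEL Classification:* C61, C73, G11

*Key words:* Time consistency; Global minimum-variance portfolio; Stochastic investment opportunities; Abel equation; Non-existence of equilibrium

## 1. Introduction

The mean-variance (MV) criterion of Markowitz (1952) has two main dynamic versions. In the first, the investor commits to the plan that is best at the initial date (Li and Ng, 2000; Zhou and Li, 2000; Yao et al., 2014). With stochastic investment opportunities, this problem is governed by the least second moment attainable from one unit of wealth, the opportunity process of Černý and Kallsen (2007). That quantity can vanish at a finite horizon, and the problem then degenerates. See Hobson (2004) and Černý and Kallsen (2008) for Heston's model, Kim and Omberg (1996) for the analogous explosion under power utility, and Černý and Czichowsky (2025) for the connection with the law of one price.

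In the second version, the investor plays an equilibrium against her later selves (Basak and Chabakauri, 2010; Björk et al., 2017). With a risk-free asset, the equilibrium needs only an expectation of the cumulative squared Sharpe ratio, rather than an exponential moment. It therefore exists at every horizon in the Kim–Omberg and Heston models. Czichowsky (2013) and Lei et al. (2024) treat much more general markets, again with a risk-free asset.

Pun (2018) argued that inflation and interest rate risk leave a long-term investor without such an asset. For deterministic coefficients he reduced the problem with only risky assets to an Abel differential equation; see also Lam et al. (2016). The part of his strategy that is proportional to wealth is the time-consistent global minimum-variance (GMV) strategy, and a risk-free asset is a regular special case. He asked how the time-consistent, myopic and pre-commitment policies are related, and what makes the first two agree.

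With stochastic opportunities, the Abel equation becomes a coupled parabolic system with quadratic gradient terms and unbounded coefficients. Wang (2018) solved the corresponding backward equations in a complete market with bounded coefficients. There a bond can be replicated and the two leading equations collapse to one. The theory of Markovian quadratic systems (Bensoussan and Frehse, 2002; Xing and Žitković, 2018) gives regularity once a priori bounds and a Lyapunov function are available. In our problem the required bound is precisely what fails at long horizons.

This paper makes three contributions.

First, we find the horizon up to which time-consistent variance minimization is possible without a risk-free asset. Under the assumptions of Section 2, it equals the pre-commitment horizon $T_*$ (Theorem 4.1). Solvability of the extended Hamilton–Jacobi–Bellman (HJB) system below $T_*$, and non-existence above it, hold for any number of assets and factors. Passing from the solution to an equilibrium uses a constant-correlation assumption.

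Second, we show that the risk-free asset is a singular limit (Theorems 4.2 and 4.3). In the Kim–Omberg and Heston models, an arbitrarily small inflation risk eliminates all regular affine equilibria beyond $T_*$, although the Basak–Chabakauri equilibrium exists without that risk. Stopping the market outside a bounded set of states restores a unique GMV equilibrium, but its terminal wealth tends to zero as the set grows.

Third, we identify the mechanism. Let $a$ be the variance rate of the myopic GMV portfolio and $b$ the squared maximal Sharpe ratio. With constant coefficients, small $a$ and large $b$, the time-consistent investor switches from minimizing variance to minimizing the second moment at a time to maturity of about $\pi/(2\sqrt{ab})$ (Proposition 4.2). If $b$ is unbounded, the switch occurs in some states however small $a$ is. Proposition 3.5 turns this observation into an exact differential inequality.

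Our non-existence results concern the class of Definition 2.1, which contains Pun's strategies and the Basak–Chabakauri strategies in the two models above. We do not settle the case $T=T_*$, uniqueness in the unstopped market, or existence below $T_*$ for positive risk tolerance.

Section 2 sets up the game. Section 3 solves the stopped problem and analyzes the parabolic Abel equation. Section 4 contains the main theorems, Section 5 gives numerical values, and Section 6 concludes. The longer proofs are in Appendix A.

## 2. Game-Theoretic Formulation with Stochastic Investment Opportunities

### 2.1. The Model

Let $B$ be a finite-dimensional standard Brownian motion. A factor $Y$, with values in a connected open set $E\subset\mathbb R^d$, and $p$ asset prices follow

$$dY=\beta(Y)dt+\Lambda(Y)dB,\qquad dS_i/S_i=\mu_i(Y)dt+\sigma_i(Y)'dB .$$

The coefficients are smooth and may be unbounded, $\Lambda\Lambda'$ is positive-definite, and $Y$ never leaves $E$. Let $\sigma$ have rows $\sigma_i'$. We assume that $\sigma'v\ne0$ for every nonzero $v$ with $\mathbf 1'v=0$.

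The exposures of zero-cost portfolios form the space $K(y)=\{\sigma(y)'v:\mathbf 1'v=0\}$. Let $P(y)$ be the orthogonal projection onto it, and let $Q=I-P$. Define $\theta(y)\in K(y)$ by $\mu'v=\theta\cdot\sigma'v$ for all zero-cost $v$. The myopic GMV portfolio $w$ minimizes $|\sigma'w|$ subject to $\mathbf 1'w=1$, so its exposure $\alpha=\sigma'w$ is orthogonal to $K$. The three statistics of Pun (2018) are

$$a=|\alpha|^2,\qquad b=|\theta|^2,\qquad c=\mu'w .$$

Every portfolio of value $X$ is $Xw$ plus a zero-cost portfolio. We use the exposure $u\in K(Y)$ of the latter as the control, so that

$$dX=(cX+\theta\cdot u)\,dt+(\alpha X+u)\cdot dB. \tag{1}$$

Write $Df=\Lambda'\nabla_yf$, and let $\mathcal A$ be $\partial_t$ plus the generator of $Y$. A *test domain* $O$ is a bounded connected open set with smooth boundary and closure in $E$. The exit time of $Y$ from $O$ is $\tau_O$. The first assumption is in force throughout.

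**Assumption 2.1.** $k_0:=\sup_E(a+2|c|)<\infty$ and $\Lambda\alpha=0$.

The other two are imposed only where stated.

**Assumption 2.2.**

1. (Only risky assets.) $a_0:=\inf_Ea>0$.
2. (Unspanned factors.) $\Lambda P\Lambda'\le\bar r\,\Lambda\Lambda'$ for a constant $\bar r<1$.
3. (High Sharpe ratios persist.) There is a smooth $\psi:E\to[0,1]$, taking only the values $0$ and $1$ outside a compact set, such that $b$ is bounded on $\{\psi=0\}$ and, for all $s,\epsilon>0$, the set
$$\{y:\psi(y)=1,\ \mathbb E_y\,e^{-\int_0^sb(Y_t)dt}\ge\epsilon\}$$
is relatively compact in $E$.

The third condition holds with $\psi\equiv0$ if $b$ is bounded. It holds with $\psi\equiv1$ for an Ornstein–Uhlenbeck factor of any dimension if $b(y)\to\infty$ as $|y|\to\infty$.

**Assumption 2.3** (Constant correlation). $\Lambda P\Lambda'=r\Lambda\Lambda'$ for a constant $r\in[0,1)$. The diffusion $\tilde Y$ obtained by replacing $\beta$ with $\beta-2\Lambda\theta$ never leaves $E$. We write $\delta=2r-1$.

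With one factor, $r$ is the squared multiple correlation between the factor and the asset returns.

### 2.2. Equilibrium Strategies

For a horizon $T$ and a risk tolerance $\lambda\ge0$, the reward is

$$J(t,x,y;u)=\lambda\mathbb E_{t,x,y}[X_T]-\mathrm{Var}_{t,x,y}(X_T).$$

The GMV problem is the case $\lambda=0$.

**Definition 2.1.** Let $\nu$ and $f$ be continuous on $[0,T]\times E$, with values in $K(y)$. The strategy $u=\nu(t,y)x+f(t,y)$ is *regular affine* if the moments

$$M_1=\mathbb E_{t,x,y}X_T=gx+g_0,\qquad M_2=\mathbb E_{t,x,y}X_T^2=hx^2+2h_1x+h_0$$

are finite, their coefficients are continuous on $[0,T]\times E$ and $C^{1,2}$ for $t<T$, and $h$ is bounded.

Given $(t,x,y)$ with $t<T$ and a vector $z$, let $u_\epsilon$ use $P(Y)z$ until time $t+\epsilon$, or until $(X,Y)$ leaves a fixed compact neighborhood of $(x,y)$ if that is earlier. Afterwards $u_\epsilon$ follows $u$. A regular affine $u$ is a *time-consistent strategy* if

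$$\liminf_{\epsilon\downarrow0}\epsilon^{-1}[J(t,x,y;u)-J(t,x,y;u_\epsilon)]\ge0$$

for all $(t,x,y)$ and $z$.

This is the notion of Björk et al. (2017), with deviations localized so that their rewards are finite. The leading part of the extended HJB system is

$$\begin{aligned}
&\mathcal Ag+(c+\theta\cdot\nu)g+\nu\cdot Dg=0,\\
&\mathcal Ah+(a+2c+2\theta\cdot\nu+|\nu|^2)h+2\nu\cdot Dh=0,\\
&h\nu=g(g\theta+PDg)-(h\theta+PDh),\qquad g(T,\cdot)=h(T,\cdot)=1 .
\end{aligned}\tag{2}$$

A *solution* of (2) is a bounded continuous pair on $[0,T]\times E$, of class $C^{1,2}$ for $t<T$, with $g>0$ and $g^2\le h$. The next result is the affine case of the correspondence between regular equilibria and the extended HJB system (compare Lindensjö, 2019).

**Proposition 2.1.** *For any $\lambda\ge0$, the pair $(g,h)$ of a time-consistent strategy is a solution of (2). Conversely, suppose that a solution of (2) has $\nu$ continuous up to $T$, and that $gx$ and $hx^2$ are the terminal moments under $u=\nu x$. Then $u$ is a time-consistent GMV strategy.*

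*Proof.* Let $\mathcal A^z$ be the space-time generator of $(X,Y)$ under the control $z\in K$. The martingale property gives $\mathcal A^uM_1=\mathcal A^uM_2=0$. The leading coefficients in $x$ are the first two equations of (2). By Dynkin's formula,

$$J(u_\epsilon)-J(u)=\epsilon\,[(\lambda+2M_1)\mathcal A^zM_1-\mathcal A^zM_2]+o(\epsilon).$$

The bracket is a strictly concave quadratic in $z$ that vanishes at $z=u$. So $u$ is time-consistent exactly when it maximizes the bracket, that is,

$$hu+x(h\theta+PDh)+h_1\theta+PDh_1=(gx+g_0+\lambda/2)(g\theta+PDg). \tag{3}$$

The coefficient of $x$ is the third equation of (2). Also, $g$ and $h$ are the first two moments of the positive variable $\partial X_T/\partial x$, so $g>0$ and $g^2\le h$. For the converse, (3) holds with $\lambda=g_0=h_1=0$. ∎

## 3. Time-Consistent Minimum-Variance Strategies

### 3.1. Solving the Extended HJB System

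Define the opportunity function

$$L(s,y)=\inf\mathbb E[X_s^2\mid X_0=1,\ Y_0=y].$$

The infimum is over progressively measurable $u\in K(Y)$ with $\mathbb E\int_0^s|u|^2dt<\infty$ that vanish after $\tau_O$ for some test domain $O$. It is the counterpart of the function $K(t)$ by which the pre-commitment strategy in Pun (2018, Corollary 4.1) is divided. If $L(s,y)=0$, a pre-committed investor can make her variance arbitrarily small.

Using $u=0$ for a period of length at most $s$ multiplies the conditional second moment by at most $e^{k_0s}$. Hence $L(s,\cdot)\le e^{k_0s}L(s',\cdot)$ for $s'\le s$. The *pre-commitment horizon* is

$$T_*=\sup\{s\ge0:\ L(s,\cdot)\text{ is locally bounded away from zero}\}.$$

In the *market stopped outside $O$*, the reward is computed from $X_{T\wedge\tau_O}$. Proposition 2.1 applies with the additional condition $g=h=1$ on $\partial O$.

**Proposition 3.1.** *For every $T$ and every test domain $O$, the stopped market has exactly one time-consistent GMV strategy $u=\nu x$ with bounded $\nu$. Its moments $(g_O,h_O)$ satisfy $g_O>0$ and*

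$$g_O^2\le h_O\le e^{k_0(T-t)}g_O\le e^{2k_0T},\qquad h_O(t,y)\ge e^{-k_0T}L(T-t,y). \tag{4}$$

**Proposition 3.2.** *Let $O_n\uparrow E$ be test domains. Suppose that, on each compact subset of $[t_0,T]\times E$, the functions $h_{O_n}$ are uniformly bounded away from zero for large $n$. Then a subsequence of $(g_{O_n},h_{O_n})$ converges locally uniformly on $[t_0,T]\times E$, together with its spatial gradients, to a solution of (2). The same holds if the $n$th market has a constant coefficient $a_n\to a$, all other coefficients in (2) being fixed.*

### 3.2. Analysis of the Parabolic Abel Equation

For a solution of (2), stopped or not, put

$$R=g^2/h,\qquad \zeta=D\log g,\qquad \xi=D\log h,\qquad \chi=D\log R=2\zeta-\xi,$$

$$\phi=\theta+P\zeta,\qquad \mathcal H(z)=|\theta+Pz|^2-\tfrac12|z|^2 .$$

We use two consequences of Itô's formula. If $dA=\mu_A\,dt+\sigma_A\cdot dB$ and $dN=NV\cdot dB$ with $N>0$, then

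$$\text{drift of }A^2/N=(2A\mu_A+|\sigma_A-AV|^2)/N. \tag{5}$$

For any control $u$ and any $H\in C^{1,2}$,

$$\text{drift of }X^2e^{H}=e^H\big\{|u+X(\theta+PDH)|^2+X^2[\mathcal AH-\mathcal H(DH)+a+2c]\big\}. \tag{6}$$

Thus $\mathcal H$ is the Hamiltonian of the pre-commitment problem.

**Proposition 3.3.** *We have $\nu=R\phi-\theta-P\xi$ and*

$$\mathcal A\log h=\mathcal H(\xi)-R^2|\phi|^2-a-2c, \tag{7}$$

$$\mathcal AR=R\,\big[a+(1-R)^2|\phi|^2+|Q(\zeta-\chi)|^2\big]. \tag{8}$$

*Proof.* The formula for $\nu$ restates (2). It gives

$$|\nu|^2+2\nu\cdot(\theta+P\xi)=R^2|\phi|^2-|\theta+P\xi|^2,$$

and (7) follows. Under $u=\nu x$, the processes $A=Xg$ and $N=X^2h$ are local martingales with relative volatilities $\alpha+\nu+\zeta$ and $2\alpha+2\nu+\xi$. By (5), $\mathcal AR=R|\alpha+\nu+\xi-\zeta|^2$. This vector is the sum of the orthogonal vectors $\alpha$, $-(1-R)\phi$ and $Q(\zeta-\chi)$. ∎

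Without factors, (8) is the Abel equation $R'=aR+bR(1-R)^2$ of Pun (2018). If $a\equiv0$ and $c$ is constant, then (2) has a solution with $R\equiv1$, the bank deposit. Any $a_0>0$ instead forces $R$ to be small where the Sharpe ratio stays high.

**Proposition 3.4.** *Under Assumption 2.2, let $(g,h)$ be a solution of (2) and let $s<T$. There is a compact $C\subset E$ such that $R\le1/20$ on $[0,s]\times(\{\psi=1\}\setminus C)$.*

*Proof.* By (8), $e^{-a_0t}R(t,Y_t)$ is a bounded submartingale, so $R\le e^{-a_0(T-t)}$. Let $s'=(T-s)/2$. For $t\le s+s'$ we have $1-R\ge\epsilon:=1-e^{-a_0s'}$. Since $\zeta-\chi$ lies in the range of $\Lambda'$,

$$\mathcal A(R^2)\ge R^2\big[2\epsilon^2|\phi|^2+2(1-\bar r)|\zeta-\chi|^2+|\chi|^2\big].$$

Now $\theta=\phi-P(\zeta-\chi)-P\chi$, so the right side is at least $\gamma bR^2$ for a constant $\gamma\in(0,1)$. Hence $R^2e^{-\gamma\int b}$ is a bounded submartingale. For $t\le s$, Jensen's inequality gives

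$$R(t,y)^2\le\mathbb E_ye^{-\gamma\int_0^{s'}b}\le\Big(\mathbb E_ye^{-\int_0^{s'}b}\Big)^\gamma .$$

The third condition of Assumption 2.2 finishes the proof. ∎

Equation (7) differs from the pre-commitment Bellman equation only by $R^2|\phi|^2$. Smallness of $R$ does not control this term, because $\phi$ contains an unknown gradient. A bounded correction removes it.

**Proposition 3.5.** *Let $H=\log h+R+10R^2$. Wherever $R\le1/20$,*

$$\mathcal AH\ge\mathcal H(DH)-a-2c .$$

*Proof.* Let $q=R+20R^2$, so that $DH=\xi+q\chi$. Since $\xi=2\zeta-\chi$, the gradient of $\mathcal H$ at $\xi$ is $2\phi-2Q(\zeta-\chi)-\chi$. Its Hessian is $P-Q\le I$. Therefore

$$\mathcal H(DH)\le\mathcal H(\xi)+q\chi\cdot[2\phi-2Q(\zeta-\chi)-\chi]+\tfrac12q^2|\chi|^2 .$$

Also $\mathcal A(R+10R^2)=q\,\mathcal AR/R+10R^2|\chi|^2$. Using (7) and (8), and dropping $qa\ge0$,

$$\begin{aligned}
\mathcal AH-\mathcal H(DH)+a+2c\ \ge\ &[q(1-R)^2-R^2]|\phi|^2-2q\,\phi\cdot P\chi+q|P\chi|^2\\
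&+q|Q\zeta|^2+(10R^2-\tfrac12q^2)|\chi|^2 .
\end{aligned}$$

For $R\le1/20$ we have $R\le q\le2R$. Hence $q(1-R)^2-R^2\ge q(1-3R)$ and $10R^2-q^2/2\ge4qR$. The right side is then at least

$$q\,\big[(1-3R)|\phi|^2-2\phi\cdot P\chi+(1+4R)|P\chi|^2\big].$$

This is nonnegative because $(1-3R)(1+4R)=1+R(1-12R)\ge1$. ∎

## 4. Properties of Time-Consistent Strategies

### 4.1. Link with the Pre-Commitment Horizon

**Theorem 4.1.**

*(a) If $T<T_*$, then (2) has a solution, which is a limit of stopped solutions and satisfies (4).*

*(b) Under Assumption 2.2, if $T>T_*$, then (2) has no solution. Consequently, for every $\lambda\ge0$, there is no time-consistent MV strategy in the sense of Definition 2.1.*

*(c) Under Assumption 2.3, the solution in (a) defines a time-consistent GMV strategy $u=\nu x$.*

*Proof of (a) and (b).* If $T<T_*$, then $L$ is locally bounded away from zero on $[0,T]\times E$. Part (a) follows from Propositions 3.1 and 3.2.

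For (b), suppose that (2) has a solution with horizon $T$, and fix $s<T$. Let $\tilde H=\psi H$, with $H$ from Proposition 3.5. This function is bounded above. We claim that, for some constant $k$,

$$\mathcal A\tilde H-\mathcal H(D\tilde H)+a+2c\ge-k\quad\text{on }[0,s]\times E. \tag{9}$$

Enlarge the compact set $C$ of Proposition 3.4 so that $\psi$ is locally equal to $0$ or $1$ outside it. Outside $C$, where $\psi=1$, the left side of (9) is nonnegative by Proposition 3.5. Outside $C$, where $\psi=0$, it equals $a+2c-b$, which is bounded. On $[0,s]\times C$ it is continuous and hence bounded. This proves (9).

Take any control allowed in the definition of $L$. By (6) and (9), $X_t^2e^{\tilde H(t,Y_t)+kt}$ is a local submartingale on $[0,s]$. It is dominated by a multiple of the integrable variable $\sup_{t\le s}X_t^2$, so it is a submartingale. Therefore

$$L(s,y)\ge\exp\{\tilde H(0,y)-\sup\tilde H-ks\}.$$

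The right side is positive and continuous in $y$, so $T_*\ge s$. Letting $s\uparrow T$ gives $T\le T_*$. The last assertion of (b) follows from Proposition 2.1. ∎

Part (c) is proved in Appendix A. Under Assumption 2.3, the power transformation of Zariphopoulou (2001) and Hobson (2004) computes $T_*$. Define

$$\Psi(s,y)=\frac1\delta\log\mathbb E_y\exp\Big(\delta\int_0^sb(\tilde Y_t)dt\Big),$$

with $\Psi=\mathbb E_y\int_0^sb(\tilde Y_t)dt$ if $\delta=0$.

**Proposition 4.1.** *Under Assumption 2.3,*

$$e^{-\Psi(s,y)-k_0s}\le L(s,y)\le e^{-\Psi(s,y)+k_0s}.$$

*Hence $T_*=\sup\{s:\Psi(s,\cdot)\text{ is locally bounded}\}$, which does not depend on $a$ or $c$.*

*Proof.* For $z$ in the range of $\Lambda'$,

$$\mathcal H(z)=b+2\theta\cdot z+\tfrac\delta2|z|^2. \tag{10}$$

Define $\Psi_O$ by stopping the integral when $\tilde Y$ leaves $O$. The Feynman–Kac formula and (10) show that $H_O(t,y)=-\Psi_O(s-t,y)$ solves $\mathcal AH_O=\mathcal H(DH_O)$, with zero terminal and boundary values and bounded gradient. Set $H_O=0$ after $\tau_O$.

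For controls vanishing after $\tau_O$, (6) shows that $X^2e^{H_O}$ has drift at least $(a+2c)X^2e^{H_O}$. Equality holds if $u=-X(\theta+PDH_O)$ before $\tau_O$. So the infimum over these controls is within a factor $e^{\pm k_0s}$ of $e^{-\Psi_O(s,y)}$. Finally, $\Psi_O\uparrow\Psi$ as $O\uparrow E$. ∎

### 4.2. Terminal Wealth beyond the Critical Horizon

Stopped markets have equilibria at every horizon. The next theorem describes what happens to them when $T>T_*$.

**Theorem 4.2.** *Let Assumptions 2.2 and 2.3 hold with $r>1/2$, let $T>T_*$, and let $O_n\uparrow E$ be test domains. Let $X^n$ be the wealth under the time-consistent GMV strategy of the market stopped outside $O_n$. Then, for all initial values $x$ and $y$,*

$$\mathbb E_{0,x,y}\big[(X^n_{T\wedge\tau_{O_n}})^2\big]\longrightarrow0 .$$

The probability that the market is stopped before $T$ tends to zero. The investor nevertheless loses everything in the limit, even if she starts in a state with a small Sharpe ratio.

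### 4.3. Link with the Risk-Free Case

Consider a deposit and a stock that share an inflation shock of size $\varepsilon\ge0$:

$$\frac{dS_1}{S_1}=\varepsilon\,dB_0,\qquad \frac{dS_2}{S_2}=\varepsilon\,dB_0+\sigma_S\,l(Y)\,[\vartheta(Y)dt+dB_1],$$

$$dY=\kappa(\bar y-Y)dt+\eta\,l(Y)\big[\rho\,dB_1+\sqrt{1-\rho^2}\,dB_2\big].$$

Here $\kappa,\eta,\sigma_S>0$ and $|\rho|<1$. There are two specifications.

- *Kim–Omberg:* $E=\mathbb R$, $l=1$ and $\vartheta(y)=y$.
- *Heston:* $E=(0,\infty)$, $l(y)=\vartheta(y)=\sqrt y$ and $2\kappa\bar y\ge\eta^2$.

In both, $a=\varepsilon^2$, $c=0$, $b=\vartheta^2$ and $\delta=2\rho^2-1$. The process $\tilde Y$ has drift $\kappa\bar y-\tilde\kappa y$, where $\tilde\kappa=\kappa+2\rho\eta$, so Assumption 2.3 holds.

The Laplace transform in Assumption 2.2 is exponential-quadratic in the first model and exponential-affine in the second, with a strictly negative leading coefficient. So that assumption holds when $\varepsilon>0$. Take $\psi\equiv1$ in the first model. In the second, take $\psi=0$ on $(0,1]$ and $\psi=1$ on $[2,\infty)$.

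For $\delta>0$, the leading coefficient $A$ of $\delta\Psi$ starts at zero and solves the usual Riccati equation. This is $A'=\delta-2\tilde\kappa A+2\eta^2A^2$ in the first model and $A'=\delta-\tilde\kappa A+\eta^2A^2/2$ in the second. By Proposition 4.1, $T_*<\infty$ exactly when

$$\rho^2>\tfrac12\quad\text{and}\quad\kappa+2\rho\eta<\eta\sqrt{4\rho^2-2}.$$

In that case the Kim–Omberg horizon is

$$T_*=\int_0^\infty\frac{dA}{\delta-2\tilde\kappa A+2\eta^2A^2}, \tag{11}$$

and the Heston horizon is twice this number. In either model, $T<T_*$ implies $\Psi(T,y)\le C(1+b(y))$ for a constant $C$.

**Theorem 4.3.** *In both models the following hold.*

*(a) If $\varepsilon=0$, a time-consistent MV strategy exists for every $T$ and $\lambda$ (Basak and Chabakauri, 2010). The GMV strategy of every stopped market keeps wealth constant.*

*(b) If $T>T_*$, then for every $\varepsilon>0$ and $\lambda\ge0$ there is no time-consistent MV strategy in the sense of Definition 2.1. The terminal wealth of the stopped GMV strategy tends to $0$ in $L^2$ as $O\uparrow E$.*

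*(c) If $T<T_*$, a time-consistent GMV strategy exists for every $\varepsilon$. For any $\varepsilon_n\to0$ and $O_n\uparrow E$, the terminal wealth of the stopped GMV strategy tends in $L^2$ to the initial wealth. The same holds, as $\varepsilon\to0$, for the unstopped strategies of Theorem 4.1.*

### 4.4. Link with Myopic Strategies in High Dimensions

The mechanism is visible with constant coefficients. Adding assets lowers $a$ and raises $b$. Pun (2018, Section 4.4) infers from $a/b\to0$ that the time-consistent strategy becomes myopic. The following result shows that the product $ab$ cannot be ignored.

**Proposition 4.2.** *Consider constant-coefficient markets with $a\to0$ and $ab\to\omega^2$, where $0<\omega<\infty$. The ratio of the expected terminal wealth of the time-consistent GMV strategy to that of the myopic one tends to*

$$\begin{cases}\cos(\omega T),&\omega T<\pi/2,\\ 0,&\omega T\ge\pi/2.\end{cases}$$

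*Proof.* Let $z(s)=b(1-R(T-s))\ge0$. By (8), $z'=(1-z/b)(ab+z^2)$ with $z(0)=0$. Since $b\to\infty$, we have $z(s)\to\omega\tan(\omega s)$ locally uniformly on $[0,\pi/(2\omega))$. By (2), the ratio equals $\exp(-\int_0^Tz)$. Both cases follow. ∎

Here $a/b\to0$, yet the two strategies differ. The bound $1/R-1\le\sqrt{a/b}$ in Pun (2018, Proposition 4.2) cannot hold at all horizons, because his equation (14) gives $1/R\ge e^{a(T-t)}$. The discrepancy comes from the sign of $T-t$ in the implicit solution used to derive that bound.

## 5. Numerical Illustrations

If $\Omega^2:=2\delta\eta^2-\tilde\kappa^2>0$, with $\Omega>0$, then (11) becomes

$$T_*=\Omega^{-1}\big[\pi/2+\arctan(\tilde\kappa/\Omega)\big].$$

Table 1 evaluates this formula for illustrative parameters. The stationary standard deviation of the Sharpe ratio ranges from $0.12$ to $0.18$.

| | $\kappa=0.15$ | $\kappa=0.20$ | $\kappa=0.25$ | $\kappa=0.35$ |
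|---|---|---|---|---|
| $\rho=-0.95$ | 10.4 | 13.0 | 18.5 | $\infty$ |
| $\rho=-0.85$ | 14.7 | 21.2 | 51.7 | $\infty$ |

*Table 1: The horizon $T_*$, in years, in the Kim–Omberg model with $\eta=0.1$. The entries apply to every $\varepsilon>0$.*

The average estimates in Pun (2018, Table 1) for $100$, $300$ and $481$ stocks give $\sqrt{\hat a\hat b}\approx0.022$, $0.028$ and $0.026$. The product barely changes while $\hat a/\hat b$ falls by three orders of magnitude. The myopic approximation is accurate for those data at short horizons because $T\sqrt{\hat a\hat b}$ is small.

## 6. Conclusion

Without a risk-free asset, an investor who minimizes variance time-consistently behaves, in states with a high Sharpe ratio, like one who minimizes the second moment. Under our assumptions she therefore inherits the horizon of the pre-commitment problem, however small the risk of the safest portfolio. In the Kim–Omberg and Heston models, the Basak–Chabakauri equilibrium beyond that horizon is not a limit of regular affine equilibria under vanishing inflation risk, because no such equilibria exist.

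Below $T_*$, positive risk tolerance adds a linear system with unbounded coefficients for $(g_0,h_1)$. Its solvability remains open, as do uniqueness in the unstopped market and the case of perfectly spanned factors.

## A. Proofs

We use three standard facts about uniformly parabolic equations with smooth leading coefficients and bounded lower-order coefficients. Write $\mathcal W=\bigcap_{q<\infty}W^{1,2}_q$.

**(P1)** On a smooth bounded domain, the linear problem with bounded source and constant terminal and boundary data has a unique solution in $\mathcal W$. Local interior and boundary estimates bound its $W^{1,2}_q$ norm, and hence a Hölder norm of its gradient, by the supremum norms of the solution and the source. Hölder sources give interior $C^{1,2}$ regularity (Ladyzhenskaya et al., 1968, Chapter IV).

**(P2)** For a semilinear system whose nonlinearity is locally Lipschitz in the unknown and its gradient, this problem has a unique maximal solution. It continues as long as the unknown and its gradient stay in a compact subset of the domain of the nonlinearity (Lunardi, 1995, Chapter 7).

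**(P3)** For every $\gamma>0$, the supremum of a nonnegative subsolution in $\mathcal W$ over a cylinder is bounded by a constant times its $L^\gamma$ quasi-norm over a larger cylinder (Lieberman, 1996, Chapter VII).

The next lemma uses the usual rescaling argument for gradient bounds. Its Liouville step borrows the use of convex functions from the theory of martingales on manifolds (Kendall, 1990; see also Xing and Žitković, 2018).

**Lemma A.1.** *Let $G$ be a test domain. Suppose that $U=(g,h)\in\mathcal W$ satisfies (2) on $[t_0,T]\times G$, with $|g|\le1/\epsilon$ and $\epsilon\le h\le1/\epsilon$. Then $\operatorname{dist}(y,\partial G)|\nabla U|\le C$. If $U=(1,1)$ on $\partial G$, then $|\nabla U|\le C$. The constant depends only on $\epsilon,G,\Lambda,P$ and bounds for $\beta,\theta,a,c$ on $G$.*

*Proof.* Let $\varrho(y)$ be the distance to $\partial G$ in the first case, and let $\varrho=1$ in the second. If the claim fails, there are solutions $U_j$ whose maxima of $\varrho|\nabla U_j|$ tend to infinity. Let these be attained at $(t_j,y_j)$, and put $\ell_j=|\nabla U_j(t_j,y_j)|$. Extend $U_j$ by $(1,1)$ for $t>T$, where it satisfies (2) with $\theta,a,c$ replaced by zero. Consider

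$$(s,z)\mapsto U_j(t_j+s/\ell_j^2,\ y_j+z/\ell_j),\qquad s\ge0,\quad |z|\le\ell_j\varrho(y_j)/2,$$

restricted to the rescaled domain. These functions have gradient at most $2$, and gradient of norm $1$ at the origin.

By (P1), a subsequence converges locally uniformly, with gradients, to a pair $(g,h)$. Its spatial domain is either $\mathbb R^d$ or a closed half-space on whose boundary $g=h=1$. Its gradient at the origin has norm $1$. With $\Lambda$ and $P$ frozen at $\lim y_j$ and $\mathcal A_0=\partial_s+\frac12\operatorname{tr}(\Lambda\Lambda'\nabla^2)$, it solves

$$\mathcal A_0g+\nu\cdot Dg=0,\qquad\mathcal A_0h+|\nu|^2h+2\nu\cdot Dh=0,\qquad h\nu=P(gDg-Dh).$$

For every constant $k$, the function $g-k$ solves the same linear equation as $g$. So (5) gives

$$\mathcal A_0\frac{(g-k)^2}h=\frac1h\Big|Dg-(g-k)\Big(\nu+\frac{Dh}h\Big)\Big|^2\ge0 .$$

Run $z+\Lambda B_s$ from an interior point, stopped at the boundary if there is one. Along this process, $(g-k)^2/h$ is a bounded submartingale. Taking $k=0,\pm1$ shows that $(g,h)$ converges almost surely. The limit $(g_\infty,h_\infty)$ is deterministic: in the whole space by triviality of the Brownian tail $\sigma$-field, and in the half-space because the boundary is hit.

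For $k=g_\infty$, we have a nonnegative bounded submartingale with limit zero. It vanishes, so $g$ is constant. Then $\nu=-PDh/h$, and

$$\mathcal A_0h=|PDh|^2/h\ge0,\qquad\mathcal A_0(1/h)=|QDh|^2/h^3\ge0 .$$

Thus $h\le h_\infty$ and $1/h\le1/h_\infty$ along the process, so $h$ is constant too. This contradicts the normalization of the gradient. ∎

**Proof of Proposition 3.1.** After substituting $\nu$, the system is semilinear and smooth on $\{h>0\}$. Take its maximal solution from (P2).

On compact subintervals of existence, $\nu$ is bounded. By Itô's formula, $g$ and $h$ are then the first two moments of $X_{T\wedge\tau_O}$ under $u=\nu X$, started from $1$. Hence $g>0$ and $g^2\le h$. Continuing with $u=0$ after $\tau_O$ gives the lower bound in (4). The drift of $X^2$ is at least $-(k_0+b)X^2$, so also

$$h\ge\exp\{-(k_0+\sup\nolimits_Ob)T\}.$$

For the upper bound, fix $k>k_0$ and let $F=\log(g/h)+k(T-t)$. This is nonnegative at $t=T$ and on $\partial O$. At a negative minimum over $[t_1,T]\times\bar O$, we would have $\mathcal AF\ge0$ and $\zeta=\xi$. But $\zeta=\xi$ gives $\nu=-(1-R)\phi$, and then (2) gives

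$$\mathcal AF=a+c+\nu\cdot\phi+|\nu|^2-k=a+c-R(1-R)|\phi|^2-k<0 .$$

So $F\ge0$. Letting $k\downarrow k_0$ gives $h\le e^{k_0(T-t)}g$. With $g^2\le h$, this proves (4).

Lemma A.1 now bounds the gradient, so the solution extends to $[0,T]$. Proposition 2.1 makes it an equilibrium. Conversely, the moments of any equilibrium with bounded $\nu$ lie in $\mathcal W$ by (P1) and solve (2). Uniqueness follows from (P2). ∎

**Proof of Proposition 3.2.** The hypothesis, (4) and Lemma A.1 give local gradient bounds that are uniform in $n$. By (P1), a subsequence converges locally uniformly with its gradients, and the limit satisfies (2) classically for $t<T$. It is bounded, with $g\ge0$, $h>0$ and $g^2\le h$. Under $u=\nu X$ and $X_t=1$, the process $Xg$ is a nonnegative local martingale. Hence $g\ge\mathbb EX_T>0$. All these estimates are uniform over bounded constants $a_n$. ∎

**Proof of Theorem 4.1(c).** Start from $(t,1,y)$ and use $u=\nu X$. The processes $M=Xg$ and $N=X^2h$ are positive local martingales, and $M^2=RN\le N$. So $M$ is an $L^2$-bounded martingale, $\mathbb EX_T=g$, and $\mathbb EX_T^2\le h$. It suffices to show that, from every starting point,

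$$\mathbb EX_T^2\ge h(t,y)/2. \tag{12}$$

Indeed, the strong Markov property then gives $N_\tau\le2\mathbb E[X_T^2\mid\mathcal F_\tau]$ for all stopping times $\tau$. Thus $N$ is a martingale, and Proposition 2.1 applies.

If $R(t,y)\ge1/2$, then (12) follows from $\mathbb EX_T^2\ge g^2$. Otherwise, let $\tau$ be the first time that $R=1/2$. Then $\tau<T$, because $R(T,\cdot)=1$. Take $O_n\uparrow E$, put $\tau_n=\tau\wedge\tau_{O_n}$, and let $\mathbb P_n$ have density $N_{\tau_n}/N_t$. Under $\mathbb P_n$, up to $\tau_n$, the process $B$ has drift $V=2\alpha+2\nu+\xi$. Assumption 2.3 gives

$$\Lambda V=\Lambda(2R\phi-2\theta-\delta\xi). \tag{13}$$

*Step 1.* Let $v=\alpha+\nu+\zeta$. Then $\chi=2v-V$ and $\mathcal AR=R|v-V|^2$, so the $\mathbb P_n$-drift of $R$ is $R|v|^2$. Also $Pv=P\chi-(1-R)\phi$. Before $\tau$, the drift of $R^2$ is therefore

$$R^2(2|v|^2+|\chi|^2)\ge\tfrac12R^2(1-R)^2|\phi|^2\ge\tfrac18R^2|\phi|^2 .$$

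Hence $\mathbb E_n\int_t^{\tau_n}R^2|\phi|^2\le8$.

*Step 2.* If $\delta\le0$, put $H^*=0$. If $\delta>0$, put $H^*(t,y)=-\Psi(T-t,y)$. In the latter case, $e^{\delta\Psi}$ is a locally bounded increasing limit of solutions of a linear equation. By (P1), $\mathcal AH^*=\mathcal H(DH^*)$. Let $\bar\xi=\xi-DH^*$.

By (7), (10) and (13), for $\delta\neq0$ the $\mathbb P_n$-drift of $\log h-H^*$ is

$$-\tfrac\delta2|\bar\xi|^2+2R\phi\cdot\bar\xi-R^2|\phi|^2-a-2c+b\,\mathbf 1_{\{\delta<0\}} .$$

If $\delta>0$, the process $\log h-H^*$ is bounded below, by (4) and Proposition 4.1. If $\delta<0$, it is bounded above. In both cases, Young's inequality and Step 1 bound $\mathbb E_n\int_t^{\tau_n}|\bar\xi|^2$ uniformly in $n$. So, for every $\delta$,

$$\sup_n\mathbb E_n\int_t^{\tau_n}|2R\phi-\delta\bar\xi|^2<\infty. \tag{14}$$

*Step 3.* Let $\mathbb P^*$ be the law of the factor with drift $\beta-2\Lambda\theta-\delta\Lambda DH^*$. For $\delta\le0$, this is the law of $\tilde Y$. For $\delta>0$, it is that law weighted by the normalized integrable variable $\exp(\delta\int_t^Tb)$. In either case, $\mathbb P^*(\tau_{O_n}\le T)\to0$.

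By (13), (14) and Girsanov's theorem, the law of $Y_{\cdot\wedge\tau_n}$ under $\mathbb P_n$ has relative entropy at most a constant $C$ with respect to its law under $\mathbb P^*$. The entropy inequality gives

$$\mathbb P_n(\tau_{O_n}\le\tau)\le\frac{C+\log2}{-\log\mathbb P^*(\tau_{O_n}\le T)}\longrightarrow0 .$$

Thus $\mathbb E[N_\tau;\tau<\tau_{O_n}]\to h(t,y)$. Since $M_\tau^2=N_\tau/2$, we obtain $\mathbb EX_T^2\ge\mathbb EM_\tau^2=h(t,y)/2$. This is (12). ∎

**Proof of Theorem 4.2.** We first derive two inequalities for a stopped solution. By (7), (8) and (10), with $\delta>0$,

$$\mathcal A\log h\ge\tfrac\delta4|\xi|^2-2R^2|\zeta|^2-C(1+b),$$

$$\mathcal A(R^2)\ge2(1-r)R^2\big(|\zeta-\chi|^2+|\chi|^2\big).$$

Let $\Theta=\log h+3R^2/(1-r)$. Since $|\zeta|^2\le2|\zeta-\chi|^2+2|\chi|^2$, there is $\gamma=\gamma(r)>0$ such that

$$\mathcal A\Theta\ge\tfrac\delta4|\xi|^2+2R^2|\chi|^2-C(1+b)\ge\tfrac\gamma2|D\Theta|^2-C(1+b).$$

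Consequently,

$$\mathcal Ae^{-\gamma\Theta}\le\gamma C(1+b)e^{-\gamma\Theta}. \tag{15}$$

The constants do not depend on the domain. Next, (7) shows that $m=1/h$ satisfies

$$\mathcal Am=m\big[R^2|\phi|^2+|Q\xi|^2-b-2\theta\cdot\xi+a+2c\big]\ge2\theta\cdot Dm-(b+k_0)m. \tag{16}$$

Write $m_n=1/h_{O_n}$. If the theorem fails, then $m_n(0,y_0)$ is bounded along a subsequence, for some $y_0$. Fix a test domain $G\ni y_0$. The function $e^{-\gamma\Theta}$ is comparable to $m^\gamma$, so for large $n$, (15) gives

$$\mathbb E_{y_0}[m_n(t,Y_t)^\gamma;\ t<\tau_G]\le C_G\,m_n(0,y_0)^\gamma,\qquad0<t\le T .$$

The transition density of $Y$ killed outside $G$ is positive and continuous on $(0,T]\times G$. Since $G$ is arbitrary, the subsequence is bounded in $L^\gamma$ on compact subsets of $(0,T]\times E$.

Extend $m_n$ by $1$ for $t>T$, which preserves the inequality in (16). By (P3), the subsequence is locally uniformly bounded on $(0,T]\times E$. Choose $t_0>0$ with $T-t_0>T_*$. Proposition 3.2 produces a solution of (2) on $[t_0,T]\times E$. The coefficients do not depend on time, so this contradicts Theorem 4.1(b). ∎

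**Proof of Theorem 4.3.** (a) Take $\nu=0$, $g=h=1$, $h_1=g_0$ and $f=\lambda\theta/2-PDg_0$, where

$$\mathcal Ag_0-\theta\cdot Dg_0+\lambda b/2=0,\qquad g_0(T,\cdot)=0 .$$

In both models, $g_0$ and $h_0$ are polynomials in $y$ whose coefficients solve linear differential equations. So the strategy is regular affine at every horizon, and it satisfies (3). In a stopped market, $g=h=1$ is the unique solution.

(b) Apply Theorems 4.1(b) and 4.2, noting that $T_*<\infty$ implies $r>1/2$.

(c) Existence follows from Theorem 4.1. For convergence, use (4) and Propositions 3.2 and 4.1. Every subsequence of the stopped moments has a further subsequence converging to a solution of (2) with $a=c=0$ and

$$g^2\le h\le g\le1,\qquad h\ge e^{-C(1+b)}. \tag{17}$$

We show that any such solution is $g=h=1$.

Put $m=1/h$, $\bar m=m-1$, $\bar g=1-g$ and $e=R\phi-\theta=\nu+P\xi$. By (17),

$$m\ge1,\qquad 0\le m\bar g\le\bar m,\qquad 1-R\le\bar g,\qquad g\le h/g\le1 .$$

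Since $R^2|\phi|^2-b=|e|^2+2\theta\cdot e$, the identity in (16) gives

$$\mathcal A(\bar m^2)\ge m^2|\xi|^2+2m\bar m|e|^2-4m\bar m|\theta|(|e|+|\xi|).$$

Applying (5) to $A=X\bar g$ and $N=X^2h$ gives

$$\mathcal A(m\bar g^2)=m|g\zeta+\bar g(\nu+\xi)|^2+2m\bar g\,\theta\cdot\nu .$$

The projection onto $K$ of the vector in the first term is

$$(h/g+\bar g)\,e+(h/g)(1-R)\,\theta .$$

The coefficient of $e$ is at least $1$, and that of $\theta$ lies in $[0,\bar g]$. Therefore

$$\mathcal A(m\bar g^2)\ge\tfrac m2|e|^2-m\bar g^2b-2m\bar m|\theta|(|e|+|\xi|).$$

Let $\Xi=\bar m^2+m\bar g^2$. Adding the two inequalities and using $m/2+2m\bar m\ge m^2/2$, we obtain

$$\mathcal A\Xi\ge m^2\big(|\xi|^2+\tfrac12|e|^2\big)-6m\bar m|\theta|(|e|+|\xi|)-m\bar g^2b\ \ge\ -27\,b\,\Xi .$$

Thus $\Xi\,e^{27\int b}$ is a nonnegative local submartingale. By (17), $\Xi\le2e^{2C(1+b)}$.

There is $s\in(0,1]$ such that

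$$\mathbb E_y\exp\Big\{(2C+27)\sup_{t\le s}b(Y_t)\Big\}<\infty\quad\text{for every }y .$$

In the Kim–Omberg model, this follows from the Gaussian tail of the supremum. In the Heston model, it follows from the noncentral chi-square law of $Y_s$ and Doob's inequality, because $e^{\kappa t}Y_t$ is a submartingale. So the local submartingale is a true one over intervals of length $s$. Since $\Xi(T,\cdot)=0$, backward induction over such intervals gives $\Xi\equiv0$, that is, $g=h=1$.

The squared $L^2$ distance between terminal and initial wealth is $x^2(h_{O_n}-2g_{O_n}+1)$, which therefore tends to zero. The unstopped solutions of Theorem 4.1 are limits of stopped ones, so a diagonal choice of domains gives the last assertion. ∎

## References

- Basak, S., G. Chabakauri. 2010. Dynamic Mean-Variance Asset Allocation. *Review of Financial Studies* **23**, 2970–3016.
- Bensoussan, A., J. Frehse. 2002. Smooth Solutions of Systems of Quasilinear Parabolic Equations. *ESAIM: Control, Optimisation and Calculus of Variations* **8**, 169–193.
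- Björk, T., M. Khapko, A. Murgoci. 2017. On Time-Inconsistent Stochastic Control in Continuous Time. *Finance and Stochastics* **21**, 331–360.
- Černý, A., C. Czichowsky. 2025. The Law of One Price in Quadratic Hedging and Mean-Variance Portfolio Selection. *Finance and Stochastics* **29**, 847–884.
- Černý, A., J. Kallsen. 2007. On the Structure of General Mean-Variance Hedging Strategies. *Annals of Probability* **35**, 1479–1531.
- Černý, A., J. Kallsen. 2008. Mean-Variance Hedging and Optimal Investment in Heston's Model with Correlation. *Mathematical Finance* **18**, 473–492.
- Czichowsky, C. 2013. Time-Consistent Mean-Variance Portfolio Selection in Discrete and Continuous Time. *Finance and Stochastics* **17**, 227–271.
- Hobson, D. 2004. Stochastic Volatility Models, Correlation, and the q-Optimal Measure. *Mathematical Finance* **14**, 537–556.
- Kendall, W.S. 1990. Probability, Convexity, and Harmonic Maps with Small Image I. *Proceedings of the London Mathematical Society* **61**, 371–406.
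- Kim, T.S., E. Omberg. 1996. Dynamic Nonmyopic Portfolio Behavior. *Review of Financial Studies* **9**, 141–161.
- Ladyzhenskaya, O.A., V.A. Solonnikov, N.N. Ural'tseva. 1968. *Linear and Quasi-linear Equations of Parabolic Type*. American Mathematical Society.
- Lam, C.K., Y. Xu, G. Yin. 2016. Dynamic Portfolio Selection without Risk-Free Assets. arXiv:1602.04975.
- Lei, Q., C.S. Pun, J. Tang. 2024. Dynamic Mean-Variance Asset Allocation in General Incomplete Markets: A Nonlocal BSDE-Based Feedback Control Approach. arXiv:2412.18498.
- Li, D., W.L. Ng. 2000. Optimal Dynamic Portfolio Selection: Multiperiod Mean-Variance Formulation. *Mathematical Finance* **10**, 387–406.
- Lieberman, G.M. 1996. *Second Order Parabolic Differential Equations*. World Scientific.
- Lindensjö, K. 2019. A Regular Equilibrium Solves the Extended HJB System. *Operations Research Letters* **47**, 427–432.
- Lunardi, A. 1995. *Analytic Semigroups and Optimal Regularity in Parabolic Problems*. Birkhäuser.
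- Markowitz, H.M. 1952. Portfolio Selection. *Journal of Finance* **7**, 77–91.
- Pun, C.S. 2018. Time-Consistent Mean-Variance Portfolio Selection with Only Risky Assets. *Economic Modelling*. doi:10.1016/j.econmod.2018.07.002.
- Wang, T. 2018. Mean-Variance Portfolio Selection and Variance Hedging with Random Coefficients: Closed-Loop Equilibrium Strategy. arXiv:1802.01075.
- Xing, H., G. Žitković. 2018. A Class of Globally Solvable Markovian Quadratic BSDE Systems and Applications. *Annals of Probability* **46**, 491–550.
- Yao, H., Z. Li, S. Chen. 2014. Continuous-Time Mean-Variance Portfolio Selection with Only Risky Assets. *Economic Modelling* **36**, 244–251.
- Zariphopoulou, T. 2001. A Solution Approach to Valuation with Unhedgeable Risks. *Finance and Stochastics* **5**, 61–82.
- Zhou, X.Y., D. Li. 2000. Continuous-Time Mean-Variance Portfolio Selection: A Stochastic LQ Framework. *Applied Mathematics & Optimization* **42**, 19–33.
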